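\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Obj}{\mathcal{O}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\gl}{\mathfrak{gl}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The PAV Reference is Unique:\\ a Classification of Multiclass Calibration Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two classes, the \emph{pool-adjacent-violators (PAV) algorithm} finds the best monotone recalibration of a set of log-likelihood-ratios, for all proper scoring rules and all priors at once. Its cost is the standard reference for separating discrimination from calibration. For more classes, such references are usually computed with affine maps, and we show why. We classify the groups of continuous invertible transformations of $K$-class log-likelihoods which contain scaling and offsets and which treat the classes symmetrically. For $K=3$ and $K\ge5$, such a group is either affine, or it moves any finite set of distinct scores arbitrarily close to any targets, and so fits every labelling. Intermediate groups exist only for $K=2$, where they give PAV, and for $K=4$, where they act by three monotone maps in Hadamard coordinates. No smoothness is assumed. Among the groups that do not fit every labelling, only the binary one behind PAV can be optimal for all scoring rules and priors simultaneously.
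\end{abstract}

\noindent{\small\textbf{Key words.} pool-adjacent-violators algorithm, multiclass calibration, proper scoring rule, transformation group, rigidity}

\section{Introduction}
Br\"ummer and du Preez~\cite{pav} proved that the PAV algorithm~\cite{ayer} gives a monotone calibration of binary log-likelihood-ratios which is optimal for every regular proper scoring rule and every prior. They valued this above all for \emph{evaluation}. The cost that remains after PAV measures discrimination, and the cost that PAV removes measures miscalibration~\cite{csl}. With more than two classes, for example in language recognition, this decomposition is made instead with a small affine family~\cite{lre,thesis,ferrer}. We determine for which numbers of classes a non-parametric reference of the PAV kind exists.

Below, \S\ref{sec:cal} describes multiclass calibration, \S\ref{sec:ref} defines reference values, and \S\ref{sec:groups} introduces \emph{calibration groups}. The classification problem is stated in \S\ref{sec:problem} and compared with earlier work in \S\ref{sec:prev}. Its solution occupies \S\ref{sec:proof}. The consequences for PAV are drawn in \S\ref{sec:pav}, and \S\ref{sec:disc} discusses the scope of the result.

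In brief, we prove: (i) a calibration group with a single non-affine member fits every labelled data set, unless there are exactly two or exactly four classes; (ii) outside these two cases, a discrimination measure which is symmetric in the classes and unaffected by scale and offset cannot be invariant under any non-affine recalibration; and (iii) optimality for all scoring rules and priors, without such overfitting, is peculiar to binary PAV.

\subsection{Multiclass calibration}
\label{sec:cal}
There are $K\ge2$ classes. A recognizer outputs a \emph{score}, a vector which is meant to hold the $K$ log-likelihoods. A common additive constant is irrelevant, so scores live in the Euclidean space
\[
V=\Bigl\{w\in\R^K:\ \sum_{k=1}^K w(k)=0\Bigr\},\qquad d=\dim V=K-1 .
\]
Given a prior $\pi$ with positive entries, Bayes' rule turns $w$ into the posterior $p(w)$ with $p_k(w)\propto\pi_ke^{w(k)}$. The group $\Gamma$ of permutations of the classes acts on $V$, orthogonally and irreducibly.

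A \emph{recalibration} is a homeomorphism of $V$. It changes how the information in the score is presented, and loses none of it. The simplest ones form the \emph{scale and offset} group
\[
H=\{w\mapsto a+sw:\ a\in V,\ s>0\}.
\]
An offset has the effect of a change of prior, and scaling is a change of temperature~\cite{guo}.

\subsection{Proper scoring rules and reference values}
\label{sec:ref}
A scoring rule charges $S(k,p)$ when the posterior is $p$ and the true class is $k$. It is \emph{proper} if $\sum_kq_kS(k,p)$ is always minimized at $p=q$. The \emph{logarithmic} rule is $S(k,p)=-\log p_k$. A \emph{data set} consists of scores $s_1,\ldots,s_T$ and labels $\ell_1,\ldots,\ell_T$, where class $k$ occurs $T_k\ge1$ times. With the weighting of~\cite[\S5]{pav}, a family $G$ of recalibrations has the \emph{reference value}
\begin{equation}
\label{eq:ref}
R_G=\inf_{g\in G}\Obj(g),\qquad
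\Obj(g)=\sum_{t=1}^T\frac{\pi_{\ell_t}}{T_{\ell_t}}\,S\bigl(\ell_t,p(g(s_t))\bigr).
\end{equation}
For $K=2$, the logarithmic rule and the family of all increasing homeomorphisms, $R_G$ is the cost of the PAV-LLR solution~\cite[\S\S5--6]{pav}. At a flat prior this is the measure known as $C_{\mathrm{llr}}^{\min}$.

\subsection{Calibration groups}
\label{sec:groups}
The binary reference measures discrimination because it does not change when the scores are first recalibrated by a member of the family. The reason is that the increasing homeomorphisms form a group. We call a set $G$ of homeomorphisms of $V$ a \emph{calibration group} if:
\begin{enumerate}
\item $G$ is a group under composition;
\item $G$ contains $H$;
\item $G$ does not depend on the numbering of the classes: $\gamma G\gamma^{-1}=G$ for all $\gamma\in\Gamma$.
\end{enumerate}
The last condition concerns the family. Its individual members may treat the classes very differently.

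Examples are $H$ and the group of all invertible affine maps. There are two further examples that we need. For $K=2$, let $e_1=(1,-1)/\sqrt2$. For $K=4$, take the orthonormal Hadamard basis
\begin{equation}
\label{eq:hadamard}
e_1=\tfrac12(1,1,-1,-1),\qquad e_2=\tfrac12(1,-1,1,-1),\qquad e_3=\tfrac12(1,-1,-1,1).
\end{equation}
In both cases write $[w]_j=\ip{w}{e_j}$, and call a map \emph{coordinatewise} if it has the form $w\mapsto\sum_jf_j([w]_j)e_j$. The \emph{monotone group} $M$ consists of the coordinatewise maps for which every $f_j$ is an increasing homeomorphism of $\R$. Let $M^\pm$ be the group generated by $M$ and the signed permutations of the $e_j$. Every $\gamma\in\Gamma$ is such a signed permutation, so $M$ and $M^\pm$ are calibration groups. For $K=4$, the elements of $\Gamma$ that fix class~1 give all six unsigned permutations of $e_1,e_2,e_3$. Appendix~\ref{app} says more about this case.

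\section{Main classification problem statement}
\label{sec:problem}
We describe a calibration group by what it can do to finitely many scores, since that is all that enters~\eqref{eq:ref}.
\begin{enumerate}
\item We are given $K\ge2$ and a calibration group $G$. We do not assume that $G$ is closed or connected, or that its members are differentiable anywhere.
\item Let $X_n\subset V^n$ be the open set of $n$-tuples of distinct points. A map $g$ acts on tuples by $g(x)=(g(x_1),\ldots,g(x_n))$. Let $\overline{Gx}$ be the closure in $X_n$ of the orbit of $x$.
\item We distinguish three types:
\begin{enumerate}
\item[(i)] $G$ is \emph{affine} if all its members are affine maps.
\item[(ii)] $G$ is \emph{monotone} if $K\in\{2,4\}$, $G\subset M^\pm$, and $\overline{Gx}\supset Mx$ for all $n$ and all $x\in X_n$.
\item[(iii)] $G$ is \emph{interpolating} if $K\ge3$ and $\overline{Gx}=X_n$ for all $n$ and all $x\in X_n$.
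\end{enumerate}
\item The problem is to decide whether there is any other type. We prove in theorem~\ref{th:main} that \textbf{every calibration group is of exactly one of these three types}.
\end{enumerate}
An interpolating group is useless as a reference. If the scores are distinct, it can send each of them to a point where the true class has posterior close to~1. Its logarithmic reference value is then $0$, even for labels that were drawn at random.

\section{Relationship of the classification to previous work}
\label{sec:prev}
Isotonic calibration has been extended to several classes by one-versus-rest fitting~\cite{ze}, by adaptive binning of the simplex~\cite{berta}, and by normalization-aware fitting~\cite{arad}. These constructions aim at good calibrators, rather than at an invariant reference. The survey~\cite{survey} attributes the difficulty of such extensions to the bipartite nature of ranking. For two classes, the role of the post-processing family in defining calibration loss is studied in~\cite{gopalan}. We know of no earlier theorem that delimits the multiclass possibilities, or that singles out $K=4$.

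The closest mathematical results are of three kinds. First, the alternative between a finite-dimensional group and a very large one is familiar for \emph{smooth} transformations from the Lie--Cartan theory of transitive Lie algebras of vector fields~\cite{ss}. Second, Cheng, Li, Lin and Shen~\cite{cheng} showed that the flows of a family of Lipschitz vector fields interpolate all finite data, if the family has a non-linear member and is invariant under all affine substitutions in input and output. They also treat some weaker invariances. Like them, we derive a functional equation from a failure of interpolation. Third, Giblin and Markovic~\cite{gm} classified the closed, continuously transitive groups of circle homeomorphisms. Our case $K=2$ is a close relative of their theorem, and we claim no novelty for it. On the two-sphere, Kwakkel and Tal~\cite{kt} and Lakatos and Tal~\cite{lt} obtained transitivity results for up to four points, for groups of diffeomorphisms extending the rotation group or the M\"obius group.

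Our theorem covers every dimension and every number of points, and it assumes only a finite group of linear symmetries besides scaling. Its main difficulty is that a group of homeomorphisms comes with no vector fields at all, so smoothness has to be proved. This is done in \S\S\ref{sec:compact}--\ref{sec:smooth}.

Several of our tools are borrowed. Lemma~\ref{lem:flow} is the invariance criterion of Bony~\cite{bony} and Brezis~\cite{brezis}. The first step of lemma~\ref{lem:lie} is Krener's accessibility argument~\cite{krener}. Lemma~\ref{lem:flat} follows the blow-up and improvement-of-flatness method for elliptic equations~\cite{simon,savin}. The averaging in lemma~\ref{lem:smooth} comes from the theory of transformation groups~\cite{mz}. We prove each in the form that we need.

\section{Proof of the classification}
\label{sec:proof}
Figure~\ref{fig:map} shows the plan. If an orbit is not dense, then the boundary of its closure is a thin invariant set $C$. We study the homeomorphisms that preserve $C$. The normals of $C$ impose inequalities on them, whose smooth infinitesimal solutions are described in theorem~\ref{th:dichotomy}. In the \emph{regular} case there are so few solutions that the homeomorphisms must be smooth, and then affine. The \emph{exceptional} case leads to $M$.

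\begin{figure}[ht]
\[
\boxed{\begin{array}{c}\text{thin invariant set}\\ \text{lemmas \ref{lem:flow}--\ref{lem:lie}}\end{array}}
\to
\boxed{\text{theorem \ref{th:dichotomy}}}
\begin{array}{c}\nearrow\\[3mm] \searrow\end{array}
\begin{array}{c}
\boxed{\begin{array}{c}\text{regular: lemmas \ref{lem:liouville}--\ref{lem:smooth},}\\ \text{theorem \ref{th:regular}}\end{array}}\\[5mm]
\boxed{\text{exceptional: theorem \ref{th:exceptional}}}
\end{array}
\begin{array}{c}\searrow\\[3mm] \nearrow\end{array}
\boxed{\text{theorem \ref{th:main}}}
\]
\caption{Dependencies in the proof of the classification.}
\label{fig:map}
\end{figure}

We write $B_R$ for the closed ball of radius $R$ about $0$. \emph{Smooth} means $C^\infty$. A \emph{mollifier} is a smooth, non-negative, compactly supported function with integral~1. For $x\in V^n$ we abbreviate $a+sx=(a+sx_1,\ldots,a+sx_n)$.

\subsection{Invariant sets and their normals}
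Until the end of \S\ref{sec:exc}, we fix a non-empty, $H$-invariant set $C\subset X_n$ which is closed and nowhere dense in $X_n$. Let
\[
\A=\{\text{homeomorphisms $g$ of $V$}:\ g(\gamma C)=\gamma C\text{ for all }\gamma\in\Gamma\}.
\]
This is a calibration group. A \emph{normal} is a pair $(x,\xi)\in X_n\times V^n$ such that, for some $\gamma\in\Gamma$ and $c\ge0$,
\[
x\in\gamma C\qquad\text{and}\qquad \ip{\xi}{y-x}\le c\,|y-x|^2\quad\text{for all }y\in\gamma C .
\]
If $x$ is a nearest point of $\gamma C$ to $z$, then $(x,z-x)$ is a normal, with $c=\frac12$. Nearest points exist for all $z$ close enough to a given point of $C$, and some such $z$ lie outside $C$. Hence there are normals with $\xi\ne0$. If $(x,\xi)$ is a normal, then so are $(a+sx,\xi)$ and $(\gamma x,\gamma\xi)$.

Let $g\in\A$ and $u=g-\id$. The map $w\mapsto w+u(a+sw)/s$ is a conjugate of $g$ by an element of $H$, so it lies in $\A$. Applying it to $x$ gives our basic inequality: for every normal,
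\begin{equation}
\label{eq:basic}
\ip{\xi}{u(a+sx)}\le\frac{c}{s}\,|u(a+sx)|^2\qquad(g\in\A,\ a\in V,\ s>0),
\end{equation}
where $c$ depends only on the normal. Its linearization defines a convex cone of vector fields, and a vector space inside it:
\[
L=\{v\in C^\infty(V,V):\ \ip{\xi}{v(x)}\le0\text{ for all normals }(x,\xi)\},\qquad L_0=L\cap(-L).
\]
We record three immediate properties.
\begin{enumerate}
\item[(L1)] $L$ is invariant under $v\mapsto s^{-1}v(a+s\,\cdot)$ and under $v\mapsto\gamma v\gamma^{-1}$.
\item[(L2)] Let $v$ be locally integrable and suppose that, for every normal, $\ip{\xi}{v(a+x)}\le0$ for almost all $a$. Then $\psi*v\in L$ for every mollifier $\psi$.
\item[(L3)] If $v$ is smooth, $g_t\in\A$, and $g_t(w)=w+tv(w)+o(t)$ for every $w$ as $t\downarrow0$, then $v\in L$, by~\eqref{eq:basic}.
\end{enumerate}
By (L3), the constant fields and the field $w\mapsto w$ lie in $L_0$. So every normal satisfies
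\begin{equation}
\label{eq:moments}
\sum_i\xi_i=0,\qquad\sum_i\ip{\xi_i}{x_i}=0 .
\end{equation}

\begin{lemma}
\label{lem:flow}
Let $v\in L$, and let $y(t)\in V^n$ solve $\dot y=v(y)$ with $y(0)\in\gamma C$. Then $y(t)\in\gamma C$ for all $t\ge0$ for which the solution exists.
\end{lemma}
\begin{proof}
Distinct points stay distinct under a flow, and $\gamma C$ is closed in $X_n$. It therefore suffices to treat small $t$. Then $y=y(t)$ has a nearest point $x\in\gamma C$, close to $y(0)$, and $(x,y-x)$ is a normal. The upper right derivative of $\delta(t)=\operatorname{dist}(y(t),\gamma C)^2$ is at most
\[
2\ip{y-x}{v(y)}\le2\ip{y-x}{v(y)-v(x)}\le2\kappa\,\delta(t),
\]
where $\kappa$ is a local Lipschitz constant of $v$. Since $\delta(0)=0$, Gronwall's inequality gives $\delta(t)=0$.
\end{proof}

\subsection{Infinitesimal solutions}
The following lemma is the source of the exception at four classes.

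\begin{lemma}
\label{lem:rep}
Let $K\ge3$. Let $\mathfrak l\subset\gl(V)$ be a Lie algebra which contains $I$ and is invariant under conjugation by $\Gamma$. Then $\mathfrak l$ is $\R I$, or $\R I+\so(V)$, or $\gl(V)$, or else $K=4$ and $\mathfrak l$ is the algebra of matrices that are diagonal in the basis~\eqref{eq:hadamard}.
\end{lemma}
\begin{proof}
We use the standard decomposition of $V\otimes V$ \cite[Exercise 4.19]{fh}. Under $\Gamma$, the space $\so(V)$ of antisymmetric matrices is irreducible. The symmetric matrices split into $\R I$ and two irreducible spaces, of dimensions $K-1$ and $K(K-3)/2$, the last being absent for $K=3$. These summands are pairwise non-isomorphic, so $\mathfrak l$ is a sum of some of them.

The traceless symmetric matrices are irreducible under $\so(V)$. So if $\so(V)\subset\mathfrak l$, then $\mathfrak l$ is $\R I+\so(V)$ or $\gl(V)$.

Otherwise $\mathfrak l$ consists of symmetric matrices. Their brackets are antisymmetric and hence zero. So they are simultaneously diagonalizable and $\dim\mathfrak l\le K-1$. Since $I\in\mathfrak l$, this excludes the summand of dimension $K-1$. The remaining summand can occur only if $1+K(K-3)/2\le K-1$, that is, if $(K-1)(K-4)\le0$. Thus $\mathfrak l=\R I$, or $K=4$ and there is just one more candidate. The diagonal algebra satisfies the hypotheses, so it is that candidate.
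\end{proof}

Let $\h$ be the closure of the Lie algebra of vector fields generated by $L$, with respect to locally uniform convergence of all derivatives. It inherits the invariances (L1). Let $\h_0$ be the set of matrices $B$ for which the field $w\mapsto Bw$ is in $\h$. This is a $\Gamma$-invariant Lie algebra containing $I$. Letting $s\downarrow0$ in $s^{-1}(v(a+s\,\cdot)-v(a))$ shows that
\begin{equation}
\label{eq:jac}
Dv(a)\in\h_0\qquad\text{for all }v\in\h,\ a\in V .
\end{equation}

\begin{lemma}
\label{lem:lie}
If $K\ge3$ and $\so(V)\subset\h_0$, then $\h$ consists of polynomial fields of bounded degree.
\end{lemma}
\begin{proof}
\emph{Step 1: a functional equation.} Among the non-empty embedded smooth submanifolds of $V^n$ contained in $C$ (points included), choose $\Sigma$ of maximal dimension. Since $C$ is nowhere dense, $\dim\Sigma<nd$. Every $v\in L$, acting on tuples, is tangent to $\Sigma$. Otherwise, flowing a small piece of $\Sigma$ for small positive times would sweep out a submanifold of higher dimension, which lies in $C$ by lemma~\ref{lem:flow}. Tangency passes to linear combinations, brackets and limits, and so to all of $\h$.

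Take $x\in\Sigma$ and $\eta\ne0$ orthogonal to $\Sigma$ at $x$, say with $\eta_1\ne0$. By the invariances of $\h$,
\[
\sum_{i=1}^n\ip{\eta_i}{v(a+sx_i)}=0\qquad(v\in\h,\ a\in V,\ s>0).
\]

\emph{Step 2: a differential equation.} Apply $\prod_{i\ge2}(\partial_s-\ip{x_i}{\nabla_a})$. This removes all terms but the first, and leaves $\prod_{i\ge2}\partial_{x_1-x_i}\ip{\eta_1}{v}=0$, where $\partial_y$ is the derivative in direction $y$. The same holds for $(\gamma x,\gamma\eta)$, and the vectors $\gamma\eta_1$ span $V$. So there is a finite list $Y$ of non-zero vectors such that $P(\zeta)=\prod_{y\in Y}\ip{y}{\zeta}$ satisfies $P(\partial)v=0$ for all $v\in\h$.

\emph{Step 3: rotating the equation.} Let $J$ be the finite-dimensional space of homogeneous polynomials $q$, of the same degree as $P$, such that $q(\partial)$ annihilates $\h$. Let $q\in J$, $B\in\so(V)$ and $v\in\h$. The bracket $Dv\,Bw-Bv$ is in $\h$, so $q(\partial)(Dv\,Bw)=0$. Now differentiate the identity
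\[
q(\partial)\bigl[v(e^{tB}w)\bigr]=\bigl(q(e^{tB^\top}\partial)v\bigr)(e^{tB}w)
\]
at $t=0$. It follows that $\frac{d}{dt}q(e^{tB^\top}\zeta)|_{t=0}$ belongs to $J$. Hence $J$ is invariant under $SO(V)$, and it contains $\prod_{y\in Y}\ip{Ry}{\zeta}$ for every rotation $R$.

Let $\zeta$ be a common complex zero of these polynomials. The factors are analytic functions of $R$ on the connected manifold $SO(V)$, so one factor vanishes for all $R$. Since $d\ge2$, the vectors $Ry$ span $V$, and so $\zeta=0$. By the Nullstellensatz, the ideal generated by $J$ contains all monomials of some degree. All partial derivatives of that order therefore annihilate $\h$.
\end{proof}

\begin{theorem}
\label{th:dichotomy}
One of the following holds.
\begin{description}
\item[Regular case:] Every bounded field in $L$ is constant, and $L_0$ consists of polynomial fields of bounded degree.
\item[Exceptional case:] $K=4$, and $L_0$ contains every smooth coordinatewise field.
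\end{description}
\end{theorem}
\begin{proof}
For $K\ge3$, apply lemma~\ref{lem:rep} to $\h_0$. If $\so(V)\subset\h_0$, lemma~\ref{lem:lie} gives the regular case. If $\h_0=\R I$, then~\eqref{eq:jac} gives $Dv=\lambda(w)I$ for $v\in\h$. Equality of mixed partial derivatives makes $\lambda$ constant, so the case is again regular.

What remains is $K=2$, or $K=4$ with $\h_0$ diagonal. In both cases every $v\in L$ is coordinatewise, with components $v_j:\R\to\R$. For a normal $(x,\xi)$, define
\[
\mu_{j,m}=\sum_i[\xi_i]_j\,[x_i]_j^m\qquad(1\le j\le d,\ m\ge0).
\]
These are the moments of the finitely supported measure with mass $[\xi_i]_j$ at $[x_i]_j$.

Suppose all these moments vanish, for all normals. Then the measures vanish, so every smooth coordinatewise field is in $L_0$. This cannot happen for $K=2$, because the $x_i$ are distinct and some normal has $\xi\ne0$. So this is the exceptional case.

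Otherwise fix a normal with a non-zero moment, and the least $m$ for which some $\mu_{j,m}\ne0$. By~\eqref{eq:moments}, $m\ge1$. Expanding $\ip{\xi}{v(a+sx)}\le0$ as $s\downarrow0$, and using $\Gamma$, gives
\begin{equation}
\label{eq:taylor}
\sum_j\mu_{\sigma(j),m}\,v_j^{(m)}([a]_j)\le0
\end{equation}
for all $v\in L$, all $a\in V$ and all permutations $\sigma$ of the axes.

If $v\in L_0$, then equality holds in~\eqref{eq:taylor}. If $m=1$, equality holds for all $v\in L$, because by~\eqref{eq:moments} the left sides sum to zero over $\sigma$. Equality for all $a$ and $\sigma$ makes every $v_j^{(m)}$ constant, so that $v$ is a polynomial of degree at most $m$.

It remains to treat a bounded $v\in L$ when $m\ge2$. By (L2) it suffices to treat its mollifications, so assume that all its derivatives are bounded. Fix $j$, choose $\sigma$ with $\mu_{\sigma(j),m}\ne0$, and average~\eqref{eq:taylor} over longer and longer intervals in the other coordinates. The other terms tend to zero, so $v_j^{(m)}$ does not change sign. Then $v_j^{(m-2)}$ is bounded and is convex or concave, and hence constant. So $v_j$ is a bounded polynomial, and is constant.
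\end{proof}

\subsection{Compactness in the regular case}
\label{sec:compact}
In this subsection and the next we assume the regular case. We must pass from the smooth fields in $L$ to the merely continuous displacements in~\eqref{eq:basic}. Weak limits alone are not enough, because a homeomorphism can have its largest displacement on a set of tiny measure. The next lemma excludes this, by descending from $V$ through affine subspaces of every dimension to single points.

\begin{lemma}
\label{lem:liouville}
Let $f_k:V\to V$ be continuous. Suppose that:
\begin{enumerate}
\item[(i)] there is $\kappa$ such that, for every $R$, $|f_k|\le\kappa$ on $B_R$ for all large $k$;
\item[(ii)] for every normal and every compact $Z\subset V\times(0,\infty)$,
$\limsup_k\sup_{(a,s)\in Z}\ip{\xi}{f_k(a+sx)}\le0$.
\end{enumerate}
Then $f_k(z_k)-f_k(0)\to0$ for every bounded sequence $z_k$.
\end{lemma}
\begin{proof}
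It suffices to prove convergence along an arbitrary free ultrafilter on the indices $k$. All limits in $k$ below are taken along it. Give every affine subspace $E\subset V$ its own Lebesgue measure, which is a unit mass if $E$ is a point. By (i), there is $f_E\in L^\infty(E,V)$ such that $\int_E\theta f_k\to\int_E\theta f_E$ for every compactly supported $\theta\in L^1(E)$.

By (ii), every mollification of $f_V$ is a bounded member of $L$, and is therefore constant. So $f_V$ is almost everywhere equal to a constant $e$. We claim that $f_E=e$ for every $E$. Subtracting $e$ from all $f_k$ preserves (ii), by~\eqref{eq:moments}, so assume $e=0$.

We use downward induction on $\dim E$. Let $E=p+W$, where $W\ne V$ is a linear subspace, and assume the claim in dimension $\dim W+1$. For a mollifier $\psi$ on $W$, define the smooth bounded function
\[
F(y)=\int_W\psi(b)f_E(p+y+b)\,db\qquad(y\in W).
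\]
Fix a normal $(x,\xi)$, an index $i$ and $y\in W$. Write $j\sim i$ if $x_j-x_i\in W$. In (ii), put $a=p+y+b-sx_i$ and integrate against $\psi(b)\chi(s)\,db\,ds$, where $\chi$ is a mollifier on $(0,\infty)$. The $j$th term of the inner product becomes
\[
\iint\psi(b)\chi(s)\,\bigl\langle\xi_j,\ f_k\bigl(p+y+b+s(x_j-x_i)\bigr)\bigr\rangle\,db\,ds .
\]
If $j\not\sim i$, then $(b,s)$ are affine coordinates on a subspace of dimension $\dim W+1$, and the term tends to zero by the induction hypothesis. If $j\sim i$, it is an integral of $f_k$ over $E$ against a fixed function, and it tends to $\int\chi(s)\ip{\xi_j}{F(y+s(x_j-x_i))}\,ds$. Concentrating $\chi$ at $s=1$ gives
\begin{equation}
\label{eq:slice}
\sum_{j\sim i}\ip{\xi_j}{F(y+x_j-x_i)}\le0 .
\end{equation}

Let $\Pi$ be the orthogonal projection on $W$, let $\phi$ be a mollifier on $W^\perp$, and put $v(w)=\phi(w-\Pi w)F(\Pi w)$. The factor $\phi(x_j-\Pi x_j)$ is non-negative and constant on each class of $\sim$. Using~\eqref{eq:slice} with $y=\Pi x_i$ on each class shows that $\ip{\xi}{v(x)}\le0$. Thus $v$ is a bounded member of $L$, and so it is constant. It vanishes somewhere, because $W^\perp\ne0$. Hence $F=0$. As $\psi$ was arbitrary, $f_E=0$, which proves the claim.

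Taking $E=\{0\}$ gives $f_k(0)\to e$. The translates $f_k(\cdot+z_k)$ also satisfy (i) and (ii). They have the same weak limit $e$ on $V$, since $z_k$ converges along the ultrafilter and translation is continuous in $L^1$. So $f_k(z_k)\to e$ as well.
\end{proof}

\begin{lemma}
\label{lem:compact}
Let $g_k\in\A$ and $0<\varepsilon_k\to0$. Suppose that $v_k=(g_k-\id)/\varepsilon_k$ satisfies $\limsup_k\sup_{B_R}|v_k|<\infty$ for every $R$. Then a subsequence of $v_k$ converges locally uniformly to a member of $L_0$.
\end{lemma}
\begin{proof}
We first show that the $v_k$ are equicontinuous on every ball. If not, then after passing to a subsequence there are bounded $p_k,q_k$ with $|p_k-q_k|\to0$ and with $|v_k(p_k)-v_k(q_k)|$ bounded away from zero. Put
\[
r_k=|p_k-q_k|+\sqrt{\varepsilon_k},\qquad f_k(z)=v_k(p_k+r_kz).
\]
Since $r_k\to0$, condition (i) of lemma~\ref{lem:liouville} holds. By~\eqref{eq:basic},
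\[
\ip{\xi}{f_k(a+sx)}\le\frac{c\,\varepsilon_k}{r_ks}\,|f_k(a+sx)|^2 ,
\]
and $\varepsilon_k/r_k\to0$, so (ii) holds too. That lemma, with $z_k=(q_k-p_k)/r_k$, gives a contradiction.

By Arzel\`a--Ascoli, a subsequence converges locally uniformly to a continuous $v$. By~\eqref{eq:basic}, $\ip{\xi}{v(x)}\le0$ for all normals.

The inverses give the opposite inequality. Fix $y\in V$. For large $k$, the map $w\mapsto y-\varepsilon_kv_k(w)$ sends $y+B_1$ into itself. By Brouwer's theorem it has a fixed point there, which is $g_k^{-1}(y)$. Hence $g_k^{-1}(y)\to y$ and
\[
\frac{g_k^{-1}(y)-y}{\varepsilon_k}=-v_k(g_k^{-1}(y))\to-v(y).
\]
Now~\eqref{eq:basic} for $g_k^{-1}$ gives $\ip{\xi}{v(x)}\ge0$. By (L2), all mollifications of $v$ lie in the finite-dimensional space $L_0$, and therefore so does $v$.
\end{proof}

\subsection{From continuous to affine}
\label{sec:smooth}
We show in turn that the members of $\A$ are locally Lipschitz, smooth and affine.

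\begin{lemma}
\label{lem:flat}
There is $\delta>0$ with this property. If $g\in\A$, $g(0)=0$ and $|g-\id|\le\delta$ on $B_1$, then $|g(w)-w|\le\frac12|w|$ on $B_1$.
\end{lemma}
\begin{proof}
Put $\varepsilon_j=2^{-j/2}/200$. For $g\in\A$ with $g(0)=0$, put $g_j(w)=2^jg(2^{-j}w)$. A \emph{chain} of length $m$ for $g$ is a list of linear maps $A_0=I,A_1,\ldots,A_m\in\A$ such that the maps $h_j=A_jg_j\in\A$ satisfy $|h_j-\id|\le\varepsilon_j$ on $B_1$, for $0\le j\le m$.

\emph{Step 1: estimates for a chain.} Let $U_j=A_{j+1}A_j^{-1}$. From $h_{j+1}(w)=2U_jh_j(w/2)$ we get $\|U_j-I\|\le\varepsilon_{j+1}+2\varepsilon_j\|U_j\|$, and so $\|U_j-I\|\le4\varepsilon_j$. Since $\sum_{j\ge i}4\varepsilon_j\le14\varepsilon_i$,
\begin{equation}
\label{eq:chain}
\|A_mA_i^{-1}-I\|\le e^{14\varepsilon_i}-1\le15\varepsilon_i\qquad(0\le i\le m).
\end{equation}
For $l=m-i$ we have $h_m(w)=2^lA_mA_i^{-1}h_i(2^{-l}w)$. Therefore
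\begin{equation}
\label{eq:growth}
|h_m-\id|\le17\cdot2^l\varepsilon_i=17\cdot2^{3l/2}\varepsilon_m\quad\text{on }B_{2^l}\qquad(0\le l\le m).
\end{equation}

\emph{Step 2: there is $m_0$, independent of $g$, such that every chain of length $m\ge m_0$ can be extended.} Otherwise there is a sequence of maps $g$, with chains that cannot be extended and whose lengths $m$ tend to infinity. By~\eqref{eq:growth} and lemma~\ref{lem:compact}, along a subsequence $(h_m-\id)/\varepsilon_m$ converges locally uniformly to some $v\in L_0$. This is a polynomial with $v(0)=0$ and growth $O(|w|^{3/2})$, so $v(w)=Bw$ is linear.

Lemma~\ref{lem:flow}, applied to $\pm v$, gives $e^{tB}\in\A$ for all real $t$. Put $A_{m+1}=e^{-\varepsilon_mB}A_m$. Then, uniformly on $B_1$,
\[
A_{m+1}g_{m+1}(w)=2e^{-\varepsilon_mB}h_m(w/2)=w+o(\varepsilon_m).
\]
This extends the chains far along the subsequence, a contradiction.

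\emph{Step 3: conclusion.} Let $\delta=2^{-3m_0/2}/200$. For $j\le m_0$ we have $|g_j-\id|\le2^j\delta\le\varepsilon_j$ on $B_1$. So $A_0=\cdots=A_{m_0}=I$ is a chain, and it extends indefinitely. By~\eqref{eq:chain}, $\|A_j-I\|\le15/200$ for all $j$. On $B_1$ this gives
\[
|g_j(w)-w|=\bigl|A_j^{-1}\bigl(h_j(w)-w+(I-A_j)w\bigr)\bigr|\le\frac{16}{185}<\frac14 .
\]
So $|g_j(w)-w|\le\frac12|w|$ for $\frac12\le|w|\le1$ and all $j$, which is the assertion.
\end{proof}

\begin{lemma}
\label{lem:smooth}
Every $g\in\A$ is a smooth diffeomorphism, and $Dg=\Psi\circ g$ for a matrix $\Psi$ of polynomials.
\end{lemma}
\begin{proof}
For $b\in V$, the map $\varphi_b(w)=g(g^{-1}(w)+b)$ belongs to $\A$. Fix $p\in V$. For all small $b$ we have $|\varphi_b-\id|\le\delta/2$ on $p+B_2$. Apply lemma~\ref{lem:flat} to $z\mapsto\varphi_b(w+z)-\varphi_b(w)$, for each $w\in p+B_{1/2}$. It shows that $\varphi_b-\id$ is $\frac12$-Lipschitz on $p+B_{1/2}$.

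Average over these $b$ with a mollifier, to get $\Phi=\int\psi(b)\varphi_b\,db$. Then $\Phi-\id$ is also $\frac12$-Lipschitz, so $|\Phi(w)-\Phi(w')|\ge\frac12|w-w'|$ on that ball. But $\Phi\circ g=\tilde g$, where $\tilde g(y)=\int\psi(b)g(y+b)\,db$ is smooth. So $|g(y)-g(y')|\le2|\tilde g(y)-\tilde g(y')|$ near $g^{-1}(p)$. Hence $g$ is locally Lipschitz, and so is $g^{-1}$.

By Rademacher's theorem, and because $g$ preserves null sets, $\Psi(w)=Dg(g^{-1}(w))$ is defined almost everywhere and is locally bounded. Where it is defined, $\varphi_{tb}(w)=w+t\Psi(w)b+o(t)$ for $t$ of either sign. So~\eqref{eq:basic} shows that, for every normal, $\sum_i\ip{\xi_i}{\Psi(a+x_i)b}=0$ for almost all $a$. By (L2), the mollifications of $\Psi b$ lie in $L_0$. Thus $\Psi$ agrees almost everywhere with a matrix of polynomials, which we again call $\Psi$.

Now $Dg=\Psi\circ g$ almost everywhere, and the right side is continuous. So $g$ is $C^1$, and by induction it is smooth. The same applies to $g^{-1}$.
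\end{proof}

\begin{theorem}
\label{th:regular}
In the regular case, every member of $\A$ is affine.
\end{theorem}
\begin{proof}
Since $C$ is closed in $X_n$, a homeomorphism belongs to $\A$ whenever it and its inverse are pointwise limits of members of $\A$. Hence $\Lambda=\A\cap GL(V)$ is a closed subgroup of $GL(V)$. For the same reason, it contains $Dg(p)=\lim_{r\downarrow0}r^{-1}(g(p+r\,\cdot)-g(p))$ for all $g\in\A$ and $p\in V$.

Let $g\in\A$. Replacing it by $Dg(0)^{-1}g$, we may assume that $Dg$ takes its values in the identity component of $\Lambda$. The Lie algebra $\mathfrak l$ of $\Lambda$ contains $I$ and is $\Gamma$-invariant, so lemma~\ref{lem:rep} leaves three cases.

(i) \emph{$K=2$, or $K=4$ with $\mathfrak l$ diagonal.} Then $g$ is coordinatewise. By lemma~\ref{lem:smooth}, each component is an increasing diffeomorphism $f$ of $\R$ with $f'=q(f)$, for a polynomial $q$ which is positive on $\R$. If $q$ were not constant, it would have degree at least two, and $f$ would blow up in finite time. So $f$ is affine.

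(ii) \emph{$K\ge3$ and $\mathfrak l\subset\R I+\so(V)$.} Then $g$ is an orientation-preserving conformal diffeomorphism of $V$ onto itself. Such a map is a similarity. For $d\ge3$ this follows from Liouville's theorem, and for $d=2$ it holds because injective entire functions are affine.

(iii) \emph{$K\ge3$ and $\mathfrak l=\gl(V)$.} By (L3), $\h_0=\gl(V)$, so the fields in $\h$ have bounded degree by lemma~\ref{lem:lie}. Suppose that $g$ is not affine. By the fundamental theorem of affine geometry, the image of some line is not straight, so it has non-zero curvature somewhere. After composing with translations and an element of $\Lambda$, we have
\[
g(w)=w+f(w)+O(|w|^3),
\]
where $f$ is homogeneous quadratic, and $f(e)$ and $e$ are linearly independent for some $e$. Applying (L3) to $t^{-1}g(tw)$ and to its inverse gives $f\in L_0$.

Every $B\in\Lambda$ maps a normal $(x,\xi)$ to the normal $(Bx,B^{-\top}\xi)$. So $L_0$ is invariant under conjugation by all matrices of positive determinant. Take coordinates $z_1,\ldots,z_d$ in a basis that starts with $f(e),e$. Then $f$ contains the monomial field $z_2^2\partial_1$ with coefficient~1. Positive diagonal matrices multiply this monomial by a character which no other quadratic monomial field shares. Hence $z_2^2\partial_1\in L_0$, and a quarter turn gives $z_1^2\partial_2\in L_0$.

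By induction on $r\ge1$,
\[
(\operatorname{ad}z_2^2\partial_1)^r\bigl(q(z_1)\partial_2\bigr)
=z_2^{2r}q^{(r)}(z_1)\,\partial_2-2r\,z_2^{2r-1}q^{(r-1)}(z_1)\,\partial_1 .
\]
With $q=z_1^j$ and $r=j+1$, this shows that $z_1^j\partial_2\in\h$ implies $z_2^{2j+1}\partial_1\in\h$. The same holds with the indices exchanged. Starting from $j=2$, we find fields of unbounded degree in $\h$, a contradiction.
\end{proof}

\subsection{The exceptional case}
\label{sec:exc}
\begin{theorem}
\label{th:exceptional}
In the exceptional case, $M\subset\A\subset M^\pm$.
\end{theorem}
\begin{proof}
\emph{Step 1: $M\subset\A$.} The orbits of $M$ in $X_n$ are finitely many \emph{cells}: the relatively open polyhedral cones on which all differences $[x_i]_j-[x_{i'}]_j$ have fixed signs in $\{-,0,+\}$. Flows of compactly supported smooth fields on $\R$ can be composed to carry any increasing tuple to any other of the same length. So compositions of coordinatewise flows act transitively on each cell. By lemma~\ref{lem:flow}, every $\gamma C$ is a union of cells, and therefore $M\subset\A$.

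\emph{Step 2: members of $\A$ near the identity.} Let $Q\subset C$ be a cell of maximal dimension. It does not meet the closure of any other cell in $C$. It is not open in $V^n$, so after renumbering the points we have $[x_1]_j=[x_2]_j$ on $Q$, for some $j$. Fix $x\in Q$ and an index $l$ with $[x_1]_l\ne[x_2]_l$. Obtain $x(\tau)$ by adding $\tau e_l$ to all those $x_i$ for which $[x_i]_l=[x_2]_l$. Then $x(\tau)\in Q$ for $|\tau|\le\tau_0$, for some $\tau_0>0$.

Fix a cube $Z=\{w:\max_j|[w]_j|\le R\}$. The tuples $w-x_2+x(\tau)$, with $w\in Z$ and $|\tau|\le\tau_0$, form a compact subset of $Q$. It is at positive distance from $C\setminus Q$. So every $h\in\A$ which is close enough to the identity, in the topology of locally uniform convergence, maps it into $Q$. For such $h$,
\[
[h(w+\tau e_l)]_j=[h(w-x_2+x_1)]_j\qquad(w\in Z,\ |\tau|\le\tau_0).
\]
The right side does not depend on $\tau$, so $[h]_j$ does not depend on $[w]_l$ in $Z$. Conjugating by $\Gamma$ gives the same for every pair $j\ne l$. Thus every $h\in\A$ close enough to the identity is coordinatewise on $Z$. Its components are injective and close to the identity, and hence increasing.

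\emph{Step 3: $\A$ normalizes $M$.} Let $g\in\A$ and $f\in M$. The maps $h_t=g\circ((1-t)\id+tf)\circ g^{-1}$, for $0\le t\le1$, form a continuous path in $\A$ starting at the identity. Given a cube, all its images under this path lie in one larger cube. For a fine subdivision of $[0,1]$, step~2 shows that each $h_{t_{r+1}}h_{t_r}^{-1}$ is coordinatewise and increasing on the larger cube. So $h_1$ is coordinatewise and increasing on the given cube. Hence $gfg^{-1}\in M$, and $gMg^{-1}=M$.

\emph{Step 4: $\A\subset M^\pm$.} By step~3, $g$ maps the orbits of the stabilizer of $p$ in $M$ to the orbits of the stabilizer of $g(p)$. Of these 27 orbits, the ones homeomorphic to $\R$ are the six open rays parallel to the axes. The direction of $g(p+e_j)-g(p)$ is therefore one of six. It is continuous in $p$, so it is a constant $\pm e_{\sigma(j)}$. Moving along $e_j$ thus changes only the coordinate $[g]_{\sigma(j)}$. No coordinate of $g$ is constant, so $\sigma$ is a permutation, and $g\in M^\pm$.
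\end{proof}

\subsection{The classification}
\begin{theorem}
\label{th:main}
Every calibration group is of exactly one of the three types of \S\ref{sec:problem}: affine, monotone or interpolating. In particular, for $K=3$ and $K\ge5$, a calibration group which contains one non-affine map is interpolating.
\end{theorem}
\begin{proof}
The types exclude each other. The triples in which one point is the midpoint of the other two form a closed set, which is preserved by affine maps but not by $M$. For $K=4$, the pairs that agree in some coordinate form a proper closed set which is preserved by $M^\pm$.

Now let $G$ be a calibration group that is not affine. For $x\in X_n$, let $C_x$ be the boundary of $\overline{Gx}$ in $X_n$. It is closed, nowhere dense and $G$-invariant. Since $\Gamma$ normalizes $G$, each $\gamma C_x$ is also $G$-invariant. So if $C_x\ne\emptyset$, then $G$ lies in the group $\A$ defined by $C=C_x$. By theorem~\ref{th:regular} the case is not regular. Theorems~\ref{th:dichotomy} and~\ref{th:exceptional} therefore give
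\[
C_x\ne\emptyset\quad\Longrightarrow\quad K=4,\quad G\subset M^\pm,\quad C_x\text{ is $M$-invariant}.
\]

Suppose first that all the $C_x$ are empty. Then $\overline{Gx}$ contains the connected component of $x$ in $X_n$. For $K\ge3$ this component is $X_n$, so $G$ is interpolating. For $K=2$ it is $Mx$, and every homeomorphism of the line is in $M^\pm$, so $G$ is monotone.

Otherwise $K=4$, $G\subset M^\pm$, and every $C_x$ is $M$-invariant. The connected set $Mx$ then either lies in $C_x$ or misses $C_x$. It contains $x$, so in both cases it lies in $\overline{Gx}$. Thus $G$ is monotone.
\end{proof}

\section{Uniqueness of the PAV-LLR reference}
\label{sec:pav}
We can now list all the references that a connected calibration group can give. Connectedness refers to locally uniform convergence.

\begin{corollary}
\label{cor:list}
Let $G$ be a connected calibration group that is not interpolating. Then there is a group $G'$ in the following list such that $R_G=R_{G'}$, for all data sets, all priors, and all scoring rules that are continuous on the open simplex:
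\begin{enumerate}
\item the scale and offset group $H$;
\item the orientation-preserving similarities;
\item the orientation-preserving affine maps;
\item for $K=4$, the affine members of $M$;
\item for $K=2$ or $K=4$, the monotone group $M$.
\end{enumerate}
\end{corollary}
\begin{proof}
For such rules, $R_G$ depends only on the closure of the orbit of the distinct scores. If $G$ is affine, the closure in $GL(V)$ of its group of linear parts is a connected Lie group. Its Lie algebra is $\R I$ for $K=2$, and is given by lemma~\ref{lem:rep} otherwise. This gives items 1--4. If $G$ is monotone, then $G\subset M$, because $M$ is open and closed in $M^\pm$. So $\overline{Gx}=\overline{Mx}$ for all $x$.
\end{proof}

For two classes and the logarithmic rule, the list reduces to logistic regression with a positive slope, and PAV.

One might hope to escape the classification by measuring discrimination in some other way, without optimizing over a group. However, the recalibrations that leave any given measure unchanged always form a group.

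\begin{corollary}
\label{cor:invariant}
Let $F(s,\ell)$ be a real function of distinct scores $s\in X_T$ and labels $\ell$. Suppose that $F(hs,\ell)=F(s,\ell)=F(\gamma s,\gamma\ell)$ for all $h\in H$ and $\gamma\in\Gamma$. Suppose also that, for some $\ell$, the function $F(\cdot,\ell)$ is not constant and is continuous at one point at least. Let $g$ be a homeomorphism of $V$ with $F(gs,\ell)=F(s,\ell)$ for all $s$ and $\ell$. Then $g$ is affine, or else $K\in\{2,4\}$ and $g\in M^\pm$.
\end{corollary}
\begin{proof}
The set of all such $g$ is a calibration group. If it were interpolating, every orbit would approach the point of continuity, and $F(\cdot,\ell)$ would be constant. Now apply theorem~\ref{th:main}.
\end{proof}

Finally we return to the main property of PAV-LLR, namely that one solution serves all scoring rules and all priors. That solution is a limit of members of $M$. We therefore say that several objectives are \emph{simultaneously optimizable} over $G$ if one sequence in $G$ approaches the infimum of each.

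\begin{theorem}
\label{th:unique}
Let $G$ be a calibration group that is not interpolating. Unless $K=2$ and $G$ is monotone, there are a data set, a proper scoring rule and three priors whose objectives~\eqref{eq:ref} are not simultaneously optimizable over $G$. The same holds for any one prior and three suitable proper scoring rules.
\end{theorem}
\begin{proof}
Put $\Delta(w)=w(1)-w(2)$. By theorem~\ref{th:main}, either $G$ is affine, or $K=4$ and $G\subset M^\pm$. In the first case let $y=y'$ be any vector with $\Delta(y)=1$. In the second let $y=e_2$ and $y'=e_3$. In both cases $\Delta(y)=\Delta(y')=1$, and
\begin{equation}
\label{eq:para}
g(y+y')=g(y)+g(y')-g(0)\qquad(g\in G).
\end{equation}
Place one trial of class~1 and one of class~2 at each of $0$, $y$ and $y'$, counting multiplicity. Place nine trials of class~1 and one of class~2 at $y+y'$. Place one trial of every other class at $0$. Then $T_1=12$ and $T_2=4$.

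Say that a posterior \emph{accepts} if $p_1>p_2$. Let $S$ charge~1 for rejecting class~1 or accepting class~2, and nothing otherwise. This is the cost of a Bayes decision, so it is proper. Put $\lambda=3\pi_2/\pi_1$ and $f(z)=\Delta(g(z))+\log3$. A score $z$ is accepted exactly when $f(z)>\log\lambda$. If it carries $m$ trials of class~1 and $m'$ of class~2, then in units of $\pi_1/12$ it costs $m$ when rejected and $\lambda m'$ when accepted.

For $\lambda=\frac12$, the unique best decisions accept every score. For $\lambda=2$ and $\lambda=8$, they accept only $y+y'$. Each of these three optima is attained by an offset, and so within $G$. A single $g$ attaining all three would satisfy
\[
f(0)>-\log2,\qquad f(y)\le\log2,\qquad f(y')\le\log2,\qquad f(y+y')>\log8 .
\]
This contradicts~\eqref{eq:para}. The objectives take only finitely many values, so no sequence approaches all three optima either.

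For a fixed prior, charge $\lambda\pi_1/(3\pi_2)$ for accepting class~2, and use the corresponding Bayes decision. The three resulting proper scoring rules give the same objectives, up to positive factors.
\end{proof}

\section{Discussion}
\label{sec:disc}
The binary PAV reference is invariant under its own family of recalibrations. It is non-parametric without fitting every labelling, and it is optimal for all scoring rules and priors. Among calibration groups, the first two properties can be had together only for two or four classes, and all three only for two. For every other number of classes, the affine references in current use are forced.

A reader may object that a practical calibrator need not come from a group. That is true, and the theorem does not limit how well a regularized non-linear calibrator can predict on new data. It limits evaluation. By corollary~\ref{cor:invariant}, for $K=3$ and $K\ge5$, a discrimination measure of the kind described there is changed, on some data set, by every non-affine recalibration. This holds however the measure is computed. Its value therefore depends partly on how the scores are presented, and the family of recalibrations should be reported together with it.

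A second question is whether the assumptions on the group are needed. Each of the following groups is neither affine nor interpolating, for every $K\ge3$. Without class symmetry, take the coordinatewise monotone maps in any basis. Without offsets, take all homeomorphisms that fix the origin. Without scaling, take the homeomorphisms that commute with the translations by $V\cap\mathbb Z^K$.

Finally, our conclusion for interpolating groups is that orbits are dense. This suffices for all the consequences in \S\ref{sec:pav}. We have not shown that targets can be reached exactly, and the proof gives no bound on the number of compositions needed to fit a given data set.

\appendix
\section{Note on the four-class monotone group}
\label{app}
Four classes can be divided into two pairs in three ways. The coordinate $[w]_j$ is a contrast between the two pairs of the $j$th division. Four is special because these three contrasts form a basis of $V$, which every relabelling permutes up to sign.

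The logarithmic reference $R_M$ is the value of a convex program. Its variables are the numbers $[g(s_t)]_j$, which for each $j$ must be non-decreasing functions of $[s_t]_j$, and the objective is convex in them. It is not identically zero on distinct scores. For example, suppose that a trial of class~2 exceeds a trial of class~1 in all three coordinates. Since $w(1)-w(2)=[w]_2+[w]_3$, every member of $M$ leaves these two trials wrongly ordered. Their posteriors for the true classes cannot then both exceed $\frac12$, so $R_M>0$.

A simpler invariant is obtained by running binary PAV-LLR on each contrast, with its two pairs as the classes, and adding the three values of $C_{\mathrm{llr}}^{\min}$. This sum is symmetric in the four classes and is unchanged by $M$.

\end{document}
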